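# Spectral Learning at Fixed Rank $k$ from $\tilde O(n^{k/2})$ Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral algorithms fit a model of rank $k$ to sequences over $n$ symbols. Their usual finite-sample guarantees require the rank to be correct and certain singular values to be large. We give a guarantee that requires neither. Fix $k\ge2$, and suppose that the law of the first $2k^2$ observations is within a known $L_1$ distance $\eta$ of some stochastic process of rank at most $k$. From $O(\eta^{-3}n^{k/2}\sqrt{\log n})$ independent sequences, a polynomial-time algorithm finds a possibly signed model of rank at most $k$ that is within $(2t)^C\eta$ of that process at length $t$. Here $C$ depends only on $k$, and no stationarity, mixing, or conditioning is assumed. Under the standard conjecture that noisy $k$-XOR is hard, no polynomial-time algorithm achieves an exponent below $k/2$, although $O(n/\eta^2)$ sequences suffice with unlimited computation. For the subclass of $k$-state hidden Markov models with $k\ge4$, we prove a lower bound with exponent $(k-1)/2$ against low-degree polynomial tests.

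## 1 INTRODUCTION

Spectral learning estimates a hidden Markov model (HMM) by factoring a matrix of observed frequencies [Hsu et al., 2012]. When the model rank is correct and this matrix is well conditioned, the required sample size is at most linear in the number of symbols $n$. Related guarantees cover low-rank transitions [Siddiqi et al., 2010] and some HMMs with more states than symbols [Sharan et al., 2017], again under conditioning assumptions.

Kulesza et al. [2014] studied what happens when the model rank is too small. They showed that the algorithm can miss an accurate low-rank model even with exact statistics. They also bounded its error, exponentially in the sequence length, for stationary HMMs with a well-conditioned observation matrix. They suggested that longer windows of observations might remove the conditioning requirement, and they left open how finite samples affect low-rank learning. Kulesza et al. [2015] later showed that sufficiently large sets of statistics control a weighted loss.

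The two questions are linked. A process of rank $k$ is determined by windows of length $2k$, but there are $n^{2k}$ such windows, while the model has only about $nk^2$ parameters. Without good conditioning, how much data does an efficient learner need in order to find a low-rank model whenever one exists?

We show that for fixed $k$, about $n^{k/2}$ sequences are enough. The data may have arbitrary rank. Given an upper bound $\eta$ on the error of some rank-$k$ process on a short prefix, our algorithm matches that process to within $\eta$ times a polynomial in the sequence length. The degree of the polynomial depends on $k$, but no singular value enters the bound. We also show that the exponent $k/2$ is optimal if noisy $k$-XOR is hard, even for stationary data of rank at most $k$. Under that conjecture, misspecification costs nothing in the exponent of $n$, and each additional unit of rank costs a factor of $\sqrt n$.

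The closest positive results concern different problems. Huang et al. [2018] estimate low-rank bigram matrices from $O(n)$ samples. Barak and Moitra [2016] complete noisy low-rank tensors of order $\ell$ from about $n^{\ell/2}$ entries, which suggests $n^k$ samples for a window of length $2k$. Liu and Moitra [2025] learn any low-rank sequence distribution, but use conditional queries. On the negative side, Mossel and Roch [2005] embedded noisy parities in HMMs, and Sharan et al. [2018] derived large-alphabet lower bounds from random constraint satisfaction. Our lower bound follows that approach, with a construction that uses exactly one unit of rank per variable in a constraint.

The upper bound rests on a structural fact. Suppose we have learned some features of the symbols. If they fail to describe the process, this is visible in a correlation involving at most $k$ unknown functions, with known features at all other positions. We can therefore build up the features by solving tensor problems of order $k$, and then run spectral learning on those features. Learning features in stages also appears in work on neural networks [Abbe et al., 2023]. Here the rank limits the difficulty of every stage.

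## 2 BACKGROUND

Let $Q$ be a probability distribution on infinite sequences over $[n]=\{1,\dots,n\}$, with $n\ge2$, and let $Q_t$ be the law of its first $t$ symbols. Each word $w$ defines a measure $Q(w\,\cdot)$ on continuations. The *rank* of $Q$ is the dimension of the span $X$ of these measures. An HMM with $k$ states has rank at most $k$.

Give $X$ the total variation norm. Put $A_xv=v(x\,\cdot)$ and $\alpha=Q$, and let $\beta v$ be the total mass of $v$. For $w=x_1\cdots x_t$, write $A_w=A_{x_t}\cdots A_{x_1}$. Then

$$Q_t(w)=\beta A_w\alpha,\qquad \sum_x\beta A_x=\beta,\qquad \sum_x\|A_xv\|=\|v\|. \tag{1}$$

A *probe* is a vector $g\in[-1,1]^n$. By Equation (1), $A_g=\sum_xg(x)A_x$ is a contraction. So is $\sum_{|w|=j}g(w)A_w$ whenever $|g|\le1$.

A *model of rank $d$* consists of vectors $b_1,b_\infty\in\mathbb R^d$ and $d\times d$ matrices $B_x$. It predicts $\widehat{\Pr}(w)=b_\infty^\top B_wb_1$. As usual in spectral learning, predictions may be negative.

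Throughout, $k$ is fixed, $D=k^2$, and $L=2k^2$. The notation $\lesssim$ hides constants depending only on $k$. For matrices and tensors, $\|\cdot\|_1$ is the sum of the absolute entries, and $\|\cdot\|_{1\to1}$ is the induced norm. Running times count real arithmetic operations.

**Tensor norms.** View a tensor $Z$ of order $r$ as a multilinear form, and let $\|Z\|_\square$ be its maximum over probes. Suppose that in each mode its fibers span a space of dimension at most $D$. Choosing Auerbach bases for these spaces, and extending the dual bases to probes by Hahn–Banach, gives

$$Z=\sum_az_a\,f^1_{a_1}\otimes\cdots\otimes f^r_{a_r},\qquad \|f^i_b\|_1=1,\quad |z_a|\le\|Z\|_\square. \tag{2}$$

In particular, $\|Z\|_1\le D^r\|Z\|_\square$.

For tensors of order $k$ we use the sum-of-squares relaxation. Consider polynomials in the coordinates of $u^1,\dots,u^k\in\mathbb R^n$, modulo the relations $(u^i_x)^2=1$. A *pseudo-expectation* is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $2k$, with $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}p^2\ge0$ whenever $\deg p\le k$. It satisfies Cauchy–Schwarz and maps monomials into $[-1,1]$. The norm

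$$\|Z\|_{\rm sos}=\max_{\tilde{\mathbb E}}\ \tilde{\mathbb E}\,Z(u^1,\dots,u^k)$$

is the value of a semidefinite program of size $n^{O(k)}$, and $\|Z\|_\square\le\|Z\|_{\rm sos}\le\|Z\|_1$.

Applying a matrix $M$ to one mode multiplies this norm by at most $\|M\|_{1\to1}$. Indeed, a matrix with $\|M\|_{1\to1}\le1$ is an average of matrices with a single nonzero entry, equal to $\pm1$, in each column. These substitute signed variables for variables, which preserves pseudo-expectations.

## 3 CHALLENGES FOR LARGE ALPHABETS

We first construct low-rank processes whose structure is hard to see. Let $n$ be even, identify symbols with pairs $(i,\sigma)\in[n/2]\times\{\pm1\}$, and draw $z\in\{\pm1\}^{n/2}$ uniformly. Put $s(i,\sigma)=\sigma z_i$ and $s_J=\prod_{j\in J}s(x_j)$. Both examples have the form

$$Q_t(x_1\cdots x_t)=n^{-t}\sum_{J\subseteq[t]}c_Js_J, \tag{3}$$

where $c_\emptyset=1$, $|c_J|\le1$, and the coefficients do not depend on $n$ or $z$.

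### 3.1 Hiding Correlations

**First example.** Let $k\ge3$ and $\gamma=1/(8k)$. Set $c_J=\gamma^j$ if $J$ is a union of $j$ disjoint intervals of length $k$, and $c_J=0$ otherwise. These values are computed by the $k\times k$ matrices

$$\frac1n\Big(e_0e_0^\top+s(x)\big(\gamma e_1e_0^\top+e_2e_1^\top+\dots+e_0e_{k-1}^\top\big)\Big),$$

with initial and final vector $e_0$.

To see that they are probabilities, we use a measure due to Shearer [1985]. Let $\rho=2\gamma$. Define $q_j=1$ for $j<k$, and $q_j=q_{j-1}-\rho q_{j-k}$ otherwise. Since $(1-2\rho)^{k-1}\ge1/2$, induction gives $q_j\ge(1-2\rho)q_{j-1}>0$.

Give each family $\mathcal J$ of disjoint length-$k$ intervals in $[t]$ the weight $\rho^{|\mathcal J|}\prod q_j$, where the product runs over the lengths of the uncovered gaps. This weight equals $\sum_{\mathcal I\supseteq\mathcal J}(-1)^{|\mathcal I|-|\mathcal J|}\rho^{|\mathcal I|}$, summed over disjoint families. By inclusion–exclusion, the weights form a distribution under which each disjoint family $\mathcal I$ is contained in $\mathcal J$ with probability $\rho^{|\mathcal I|}$.

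Now draw $\mathcal J$. Fill each interval $I\in\mathcal J$ independently with density $1+s_I/2$ relative to the uniform distribution, and fill the other positions uniformly. Expanding the product gives Equation (3). Since $s$ has mean zero, these laws are consistent and define a stationary process of rank at most $k$. Any $k-1$ of its observations are independent and uniform.

**Second example.** A $k$-state HMM can hide almost as much. For $k\ge4$, choose distinct numbers $f_1,\dots,f_k\in(-1,1)$ with sum zero. Let state $y$ emit $x$ with probability $(1+s(x)f_y)/n$.

Orthonormalize the vectors $\mathbf 1,f,f^2,\dots,f^{k-1}$ to obtain $p_0,\dots,p_{k-1}$. In this basis $\operatorname{diag}(f)$ is tridiagonal with nonzero off-diagonal entries, and it maps $p_0$ to a multiple of $p_1$. For small $\epsilon>0$, the matrix

$$T=p_0p_0^\top+\epsilon\Big(p_{k-1}p_1^\top+p_1p_2^\top+\sum_{j\ge3}p_jp_j^\top\Big)$$

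is positive and doubly stochastic. Use it as the transition matrix, with a uniform initial state.

The coefficient $c_J$ is a sum over walks from basis index $0$ back to $0$. At each time we apply $T$, preceded by $\operatorname{diag}(f)$ if that time is in $J$. The first time in $J$ takes the walk to $k-1$. It needs $k-3$ more to descend to $2$, and at least one more to reach $0$. Thus $c_J=0$ for $0<|J|<k-1$. For $J=[k-1]$ exactly one walk contributes, so $c_J\ne0$. The distance of this HMM from uniform is therefore bounded below independently of $n$.

### 3.2 The Cost of Finding Them

Low-degree polynomial tests are a standard model of spectral and moment methods [Kunisky et al., 2019]. For them, the usual calculation gives an unconditional bound.

**Proposition 1.** *Suppose $c_J=0$ for $0<|J|<r$, where $r\ge2$. Draw $z$, and then draw $N$ sequences from $Q_t$. If $p$ is a polynomial of degree $q$ in the indicators of the observed symbols, then*

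$$(\mathbb Ep-\mathbb E_{\rm unif}\,p)^2\le\Big(\exp\big(2^tN(2q/n)^{r/2}\big)-1\Big)\operatorname{Var}_{\rm unif}(p).$$

*Proof.* Let $\omega=2z^\top z'/n$, with $z'$ an independent copy of $z$. The projection of the likelihood ratio onto degree at most $q$ has squared norm

$$\mathbb E\sum_{|J_1|+\dots+|J_N|\le q}\ \prod_ic_{J_i}^2\omega^{|J_i|}.$$

At most $(2^tN)^j/j!$ terms have exactly $j$ nonempty sets. For such terms $rj\le q$, so by Khintchine's inequality each has expectation at most $\mathbb E|\omega|^{rj}\le(2q/n)^{rj/2}$. Sum over $j\ge1$ and apply Cauchy–Schwarz. □

For fixed $t$, tests of degree $n^{o(1)}$ therefore need $n^{k/2-o(1)}$ sequences in the first example and $n^{(k-1)/2-o(1)}$ in the second.

For arbitrary algorithms we need a hardness assumption. A noisy $k$-XOR sample consists of uniform indices $i_1,\dots,i_k$ and a sign $b$ with conditional mean $z_{i_1}\cdots z_{i_k}/2$. The *noisy $k$-XOR conjecture* says that, for every $c>0$, no polynomial-time algorithm distinguishes $O(n^{k/2-c})$ such samples from samples with uniform signs with constant advantage [Feige, 2002, Alekhnovich, 2003, Feldman et al., 2015].

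**Proposition 2.** *Fix $k\ge3$ and $c>0$, and assume the noisy $k$-XOR conjecture. For every sufficiently large constant $t$, no polynomial-time algorithm learns all stationary processes of rank at most $k$ from $n^{k/2-c}$ sequences of length $t$. Here learning means returning, with probability $2/3$, an efficiently evaluable function within $L_1$ distance $1/2$ of $Q_t$.*

*Proof.* Given an XOR sample, attach random signs with product $b$ to its indices. The resulting $k$ symbols have density $1+s_{[k]}/2$, or are uniform if $b$ is uniform. The sampling procedure above thus turns at most $t$ XOR samples into a draw from the first example, or into a uniform sequence.

Under $Q$, the parities of disjoint length-$k$ blocks are independent with mean $\gamma$. Hence $Q_t$ is at distance at least $3/2$ from uniform for large $t$. If the learner succeeds, the mean of $\operatorname{sign}(\widehat{\Pr}-n^{-t})$ under $Q_t$ exceeds its uniform mean by at least $1/2$. A constant number of fresh sequences detects this difference. In the uniform case there is no difference, whatever the learner returns. □

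For $k=2$, a linear number of samples is already needed to learn the distribution of one symbol.

## 4 ERROR BOUND

We now show that no process of rank $k$ requires a larger exponent than the first example.

**Theorem 1.** *For every $k\ge2$ there are a constant $C$ and a randomized algorithm with the following property. Let $Q$ be a process of rank at most $k$, and let $P$ be any distribution on $[n]^L$ with $\|P-Q_L\|_1\le\eta<1$. The algorithm receives $\eta>0$, a length $t\ge1$, and*

$$N\ge\begin{cases}C\eta^{-2}n^{k/2}&k\text{ even},\\ C\eta^{-3}n^{k/2}\sqrt{\log n}&k\text{ odd}\end{cases} \tag{4}$$

*independent samples from $P$. It runs in time polynomial in $n$, $N$ and $t$. With probability at least $0.9$, it returns a model of rank at most $k$ satisfying*

$$\sum_{w\in[n]^t}\big|\widehat{\Pr}(w)-Q_t(w)\big|\le(2t)^C\eta. \tag{5}$$

*Without the restriction on running time, $N\ge C\eta^{-2}n$ suffices.*

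In particular, suppose that $t\ge L$ and some rank-$k$ process approximates the true length-$t$ distribution within $\eta$. Then the learned model approximates it within $((2t)^C+1)\eta$. This applies to the third example of Kulesza et al. [2014], where the usual algorithm misses an almost perfect model.

The proof has three parts. We first identify the statistics that matter, then find features that preserve them, and finally apply a truncated singular value decomposition.

### 4.1 Short Products

In $k$ dimensions, every product of operators applied to a vector lies in the span of products of length less than $k$. We need a quantitative version with no condition number. Its proof uses a qualitative form of an inequality of Bochi [2003].

**Lemma 1.** *There is $\lambda\ge1$, depending only on $k$, with the following property. Let $\mathcal B$ be a finite set of contractions on a normed space of dimension at most $k$. For every vector $v$, linear functional $u$, and $B_1,\dots,B_r\in\mathcal B$,*

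$$|uB_r\cdots B_1v|\le\lambda^r\max_{0\le j<k}\ \max_{B_i'\in\mathcal B}|uB_j'\cdots B_1'v|.$$

*Proof.* We first choose $\lambda$ so that the following holds. If $k\times k$ matrices $M_1,\dots,M_k$ have spectral norm at most $\sqrt k$, and all their nonempty products have spectral radius at most $1/\lambda$, then $\|M_k\cdots M_1\|_2\le1/(2\sqrt k)$.

If no such $\lambda$ existed, compactness would give a semigroup of nilpotent matrices with a nonzero product of $k$ elements. This contradicts Levitzki's theorem that such a semigroup is simultaneously strictly triangularizable [Radjavi and Rosenthal, 2000]. Padding with zeros extends the property to smaller dimensions.

Let $\mathcal K$ be the closed symmetric convex hull of all vectors $\lambda^{-j}B_j'\cdots B_1'v$, $j\ge0$. It is the unit ball of a norm on its span, and each $B/\lambda$ is a contraction in that norm. By John's theorem, the norm is within a factor $\sqrt k$ of a Euclidean norm. Our choice of $\lambda$ then shows that any product of $k$ operators $B/\lambda$ maps $\mathcal K$ into $\mathcal K/2$.

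All generators with $j\ge k$ therefore lie in $\mathcal K/2$. So the maximum of $|u|$ on $\mathcal K$ is attained at a generator with $j<k$. □

Since $\lambda$ does not depend on the alphabet, we can also apply the lemma to long blocks of symbols. This turns exponential growth into polynomial growth.

**Lemma 2.** *For $v\in X$ and a linear functional $u$, let $h_s=\sum_{|w|=s}|uA_wv|$. For a constant $C'$ depending only on $k$, and all $s\ge1$,*

$$h_s\le(2s)^{C'}\max_{j<k}h_j.$$

*Proof.* Let $\bar h(s)=\max_{j\le s}h_j$. Split the $s$ positions into $r$ blocks of length at most $b$, and regard $uA_wv$ as a tensor with one mode per block. In each mode, its fibers are linear combinations of the at most $D$ matrix entries of the block operator. Equation (2) and Lemma 1 give

$$h_s\le(D\lambda)^r\,\bar h((k-1)b).$$

Taking $b=1$ gives $\bar h(2k^2)\lesssim\bar h(k-1)$. For $s>2k^2$, take at most $k$ blocks and $b=\lceil s/k\rceil$. This gives $\bar h(s)\le(D\lambda)^k\,\bar h\big((1-\tfrac1{2k})s\big)$. Iterate $O(k\log s)$ times. □

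We next describe the features. A *profile* is a vector in $\mathbb R^n$ obtained by contracting all but one position of $Q_L$ with probes. Every profile has $L_1$ norm at most one. It lies in the space $\mathcal F$ spanned by the matrix entries of $x\mapsto A_x$, and $\dim\mathcal F\le D$.

Call a projection $\Pi=FG^\top$ *tame* if:

- $F$ and $G$ have at most $D$ columns and $G^\top F=I$;
- the columns of $G$ are probes, and those of $F$ have $L_1$ norm at most $2^D$;
- $\|I-\Pi\|_{1\to1}\le2^D$.

Its *known probes* are $\mathbf 1$ and the columns of $G$. A profile is *accessible* if at most $k-1$ of the probes defining it are not known.

**Lemma 3.** *Let $\Pi$ be tame, and suppose $\|(I-\Pi)\phi\|_1\le\theta$ for every accessible profile $\phi$. Then $\|Q_\ell-\Pi^{\otimes\ell}Q_\ell\|_1\lesssim\theta$ for all $\ell\le2k$.*

*Proof.* Expand $I=\Pi+(I-\Pi)$ at each position. By Equation (2), it suffices to bound the $\square$-norm of each term containing at least one factor $I-\Pi$.

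For a probe $g$, the vector $\Pi^\top g$ is a bounded combination of known probes. The vector $2^{-D}(I-\Pi)^\top g$ is itself a probe, which we call *residual*. We must therefore bound $\beta A_{g_\ell}\cdots A_{g_1}\alpha$ when each probe is known or residual and at least one is residual.

Cut this product into consecutive blocks $B_0,\dots,B_r$, each containing exactly one residual probe. Apply Lemma 1 with $v=B_0\alpha$ and $\mathcal B=\{B_1,\dots,B_r\}$. Up to a factor $\lambda^{2k}$, the product is bounded by one made of $B_0$ followed by fewer than $k$ blocks.

This new product has length at most $2k^2=L$, and it contains between $1$ and $k$ residual probes. Pad it with $\mathbf 1$ and single out one residual position. Its value is $2^{-D}g^\top(I-\Pi)\phi$ for an accessible profile $\phi$, so its magnitude is at most $\theta$. □

### 4.2 Finding the Features

Given a set $J$ of $k$ positions and probes $g$ at the other positions, let $W_{J,g}$ be the order-$k$ tensor obtained by contracting $Q_L$ with those probes. Define $\hat W_{J,g}$ in the same way from the empirical distribution $\hat P$.

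The next lemma adapts known refutation arguments for semirandom XOR [Abascal et al., 2021], using the degree reweighting of Hsieh et al. [2023]. The link between refutation and estimation is due to Barak and Moitra [2016].

**Lemma 4.** *Under Equation (4), with probability at least $0.95$,*

$$\|\hat W_{J,g}-W_{J,g}\|_{\rm sos}\le2\eta\quad\text{for all }J\text{ and }g. \tag{6}$$

*Proof.* Replacing $Q_L$ by $P$ changes each tensor by at most $\eta$, so we must bound the sampling error by $\eta$. By convexity it suffices to consider sign-valued probes. For each choice, bounded differences shows that the error exceeds its mean by $\eta/2$ with probability at most $e^{-N\eta^2/8}$. There are at most $2^{L(n+1)}$ choices. It therefore suffices to bound each mean by $\eta/2$.

By symmetrization, the mean is at most $(2/N)\,\mathbb E\max\tilde{\mathbb E}\Phi$, where $\Phi=\sum_j\xi_jc_jm_j$. Here the $\xi_j$ are independent random signs, $|c_j|\le1$, and $m_j$ is the monomial specified by sample $j$ at the positions in $J$. Condition on the samples.

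Suppose first that each $m_j$ is a product of a left and a right monomial, drawn from lists of total size $p$. Grothendieck's inequality bounds $\tilde{\mathbb E}\Phi$ by a constant times the maximum over arbitrary sign assignments to the two lists. A union bound then gives

$$\mathbb E\max\tilde{\mathbb E}\Phi\lesssim\sqrt{Np}. \tag{7}$$

For even $k$, take $p=2n^{k/2}$ and we are done.

For $k=2h+1$, write $m_j=X_{a_j}Z_{w_j}Y_{b_j}$, where $a_j,b_j\in[n]^h$ and $w_j\in[n]$. Let $\epsilon$ be a small constant multiple of $\eta$, and put $\Delta=\epsilon^{-2}$.

At most $N/\Delta$ pairs $(a,w)$ occur $\Delta$ or more times. By Equation (7), the samples containing such pairs contribute $\lesssim\sqrt{N(N/\Delta+n^h)}\lesssim\epsilon N$. Remove them, and do the same for pairs $(w,b)$.

Divide the remaining samples into at most $2n$ groups, each with a common value of $w$ and size at most $\lceil N/n\rceil$. There are at most $N^2/n$ ordered pairs $j\ne j'$ within groups. Define an $n^{k-1}\times n^{k-1}$ matrix by summing over these pairs:

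$$M=\sum_{j,j'}\xi_j\xi_{j'}c_jc_{j'}\,e_{(a_j,a_{j'})}e_{(b_j,b_{j'})}^\top.$$

For the remaining part $\Phi'$ of $\Phi$, Cauchy–Schwarz gives

$$(\tilde{\mathbb E}\Phi')^2\le2n\Big(N+\tilde{\mathbb E}\,(X\otimes X)^\top M(Y\otimes Y)\Big).$$

Put $\kappa=N^2/n^k$. Let $\Omega_1$ be diagonal, with entries equal to $\kappa$ plus the number of pairs contributing to each row. Define $\Omega_2$ in the same way for columns. Both have trace at most $2N^2/n$. With $\bar M=\Omega_1^{-1/2}M\Omega_2^{-1/2}$, we obtain

$$(\tilde{\mathbb E}\Phi'/N)^2\le2n/N+4\|\bar M\|_2. \tag{8}$$

The groups contribute independent mean-zero matrices to $M$. Each has absolute row and column sums at most $\Delta^2$, so its contribution to $\bar M$ has norm at most $\Delta^2/\kappa$.

Signs belonging to distinct unordered pairs are uncorrelated, so $\mathbb EMM^\top\preceq2\Omega_1$ and $\mathbb EM^\top M\preceq2\Omega_2$. Both variance matrices of $\bar M$ thus have norm at most $2/\kappa$. The matrix Bernstein inequality [Tropp, 2015] bounds the expected norm of an independent mean-zero sum by $O(\sqrt{v\log 2p}+b\log 2p)$, for variance $v$, summand norm $b$, and dimension $p$. Hence

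$$\mathbb E\|\bar M\|_2\lesssim\sqrt{\frac{\log n}{\kappa}}+\frac{\Delta^2\log n}{\kappa}\lesssim\epsilon^2,$$

since Equation (4) gives $\kappa\ge\epsilon^{-6}\log n$. By Equation (8), $\mathbb E\max\tilde{\mathbb E}\Phi'\lesssim\epsilon N$. □

The relaxation can be rounded with only a constant loss, because the underlying tensors have bounded rank in each mode.

**Lemma 5.** *Let $Z$ have order $k$, with fibers spanning at most $D$ dimensions in each mode. Given $\hat Z$ and $\zeta>0$ with $\|\hat Z-Z\|_{\rm sos}\le\zeta$, we can efficiently sample sign vectors $u=(u^1,\dots,u^k)$ such that, with probability $\gtrsim1$,*

$$\|Z\|_\square\lesssim|\hat Z(u)|+\zeta.$$

*Proof.* Let $\theta=\|Z\|_\square$. We may assume $\theta\ge6\zeta$. Solve the relaxation for $\hat Z$ to accuracy $\zeta$, so that $\tilde{\mathbb E}Z\ge\theta/2$.

Using Equation (2), write $Z(u)=\sum_az_a\prod_iv^i_{a_i}$, where $v^i$ is a vector of linear forms in $u^i$. Rotate each $v^i$ so that $\tilde{\mathbb E}v^i(v^i)^\top$ is diagonal, with entries $\mu^i_b$. After rotation, we still have $|z_a|\lesssim\theta$, and each form has coefficient $L_1$ norm $\lesssim1$.

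There are at most $D^k$ terms, so some $a$ satisfies $|z_a|\,|\tilde{\mathbb E}\prod_iv^i_{a_i}|\gtrsim\theta$. By Cauchy–Schwarz, the second factor is $\lesssim(\mu^i_{a_i})^{1/2}\lesssim1$ for every $i$. Hence $|z_a|\gtrsim\theta$, and every $\mu^i_{a_i}\gtrsim1$.

Independently for each $i$, let $u^i$ be the signs of a Gaussian vector with covariance $\tilde{\mathbb E}u^i(u^i)^\top$. The arcsine formula and the Schur product theorem show that its second moment matrix dominates $2/\pi$ times that covariance [Nesterov, 1998]. Therefore

$$\mathbb EZ(u)^2\ge(2/\pi)^k\sum_az_a^2\prod_i\mu^i_{a_i}\gtrsim\theta^2.$$

Since $|Z(u)|\le\theta$, we have $|Z(u)|\gtrsim\theta$ with probability $\gtrsim1$. Finally, $|\hat Z(u)-Z(u)|\le\zeta$. □

**Lemma 6.** *If Equation (6) holds, a polynomial-time algorithm finds, with probability at least $0.95$, a tame $\Pi$ such that $\|(I-\Pi)\phi\|_1\lesssim\eta$ for all accessible profiles.*

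*Proof.* Maintain a pool of empirical profiles, initially empty. By Equation (6), each is within $2\eta$ of the corresponding true profile. Each round has two steps.

*Fitting the pool.* Start with $\Pi_0=0$. Given $\Pi_{j-1}$, choose the pool vector $\hat\phi_j$ with the largest residual $r_j=\|(I-\Pi_{j-1})\hat\phi_j\|_1$, and set

$$f_j=\frac{(I-\Pi_{j-1})\hat\phi_j}{r_j},\qquad g_j=(I-\Pi_{j-1})^\top\operatorname{sign}(f_j),\qquad \Pi_j=\Pi_{j-1}+f_jg_j^\top.$$

Induction gives $g_i^\top f_j=\delta_{ij}$ and $\|I-\Pi_j\|_{1\to1}\le2^j$. If all residuals vanish within $D$ steps, use the current projection.

Otherwise perform $D+1$ steps. The matrix $(g_i^\top\hat\phi_j)$ is upper triangular. Its $i$th row has diagonal entry $r_i$ and all entries bounded in magnitude by $r_i$, so its least singular value is $\gtrsim\min_ir_i$. But it is entrywise within $2^{D+1}\eta$ of a matrix of rank at most $D$. Thus $\min_jr_j\lesssim\eta$, and we use $\Pi=\Pi_{j-1}$ for the minimizing $j$.

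Rescaling the $g_i$ by $2^{-D}$ and the $f_i$ by $2^D$ makes $\Pi$ tame. Every pool vector has residual $\lesssim\eta$.

*Searching for a new profile.* Consider every set $J$ of $k$ positions, every $i\in J$, and every assignment $g$ of known probes outside $J$. There are constantly many choices. Apply $I-\Pi$ to mode $i$ of $W_{J,g}$ and $\hat W_{J,g}$, obtaining $Z$ and $\hat Z$. Lemma 5 applies with $\zeta=2^{D+1}\eta$.

Run its rounding $O(\log(2/\eta))$ times. Each time, contract $\hat W_{J,g}$ with the returned signs in all modes except $i$. If any resulting empirical profile has residual greater than $C''\eta$, for a sufficiently large constant $C''$, add it to the pool and begin another round. Otherwise stop.

To bound the number of rounds, let $\mathcal K\subseteq\mathcal F$ be the symmetric convex hull of the true pool profiles and the radius-$\eta$ ball of $\mathcal F$. All of $\mathcal K$ has residual $\lesssim\eta$. For large $C''$, each new true profile therefore lies outside $2D\mathcal K$.

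Choose a basis of $\mathcal F$ in $\mathcal K$ with maximum determinant, as for barycentric spanners [Awerbuch and Kleinberg, 2004]. The new profile has a coordinate of magnitude greater than two in this basis, so adding it at least doubles the maximum determinant. Since $\mathcal K$ stays between the balls of radii $\eta$ and $1$, there are at most $D\log_2(1/\eta)$ additions. We impose this as a cap on the algorithm.

With probability at least $0.95$, every batch of roundings contains a success. At termination every $Z$ then has $\|Z\|_\square\lesssim\eta$. These norms bound the residuals of all accessible profiles. □

### 4.3 Spectral Learning on the Features

*Proof of Theorem 1.* Take $\Pi=FG^\top$ from Lemma 6, and let $\tilde Q_\ell=\Pi^{\otimes\ell}\hat P_\ell$. By Equation (6), the empirical mean of any product of probes is within $2\eta$ of its mean under $Q$. Together with Lemma 3, this gives

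$$\|\tilde Q_\ell-Q_\ell\|_1\lesssim\eta\qquad(\ell\le2k). \tag{9}$$

*The model.* Index rows by words $f$ of length $k$, and columns by words $p$ of length less than $k$, including the empty word. Let $R$ have rows $\beta A_f$, and let $S$ have columns $A_p\alpha$. The entries of $H=RS$ and $H_x=RA_xS$ are the probabilities of $pf$ and $pxf$. Form $\tilde H$ and $\tilde H_x$ from $\tilde Q$ in the same way. Then

$$\|\tilde H-H\|_1+\sum_x\|\tilde H_x-H_x\|_1\lesssim\eta. \tag{10}$$

Let $F_1=F^{\otimes k}$ and $F_2=\bigoplus_{j<k}F^{\otimes j}$, and define $G_1,G_2$ likewise. Then $\tilde H=F_1KF_2^\top$, where $K=G_1^\top\tilde HG_2$ has constant size. Since $H$ has rank at most $k$, we have $\sigma_{k+1}(K)\le C_0\eta$ for a constant $C_0\ge1$.

Let $\Gamma=(2t)^{O(1)}$ bound the factor in Lemma 2 for all $s\le t+k$. Put $\Lambda=C_1t\Gamma$, with $C_1$ a large constant. Among the $k+1$ values $\tau=C_0\eta\Lambda^j$, $0\le j\le k$, choose one for which $(\tau,\Lambda\tau]$ contains no singular value of $K$.

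Keep the $d\le k$ singular values above $\tau$. If $d=0$, then $1\le\|H\|_1\lesssim\tau$, and the zero model satisfies Equation (5). Otherwise let $U_d\Sigma V_d^\top$ be the truncated decomposition, whose least singular value satisfies $\sigma_d>\Lambda\tau$. Put $U=U_d^\top G_1^\top$ and $V=G_2V_d$, both of which have bounded entries. Return

$$b_1=\Sigma^{-1}U\tilde He_\emptyset,\qquad B_x=\Sigma^{-1}U\tilde H_xV,\qquad b_\infty^\top=\mathbf 1^\top\tilde HV.$$

*One step.* Let $M=\tilde HV\Sigma^{-1}U=F_1U_dU$, so that $\|M\|_{1\to1}\lesssim1$. We have

$$(I-M)\tilde H=F_1(K-U_d\Sigma V_d^\top)F_2^\top,\qquad \Sigma^{-1}U\tilde H=V_d^\top F_2^\top.$$

With Equation (10), these give $\|(I-M)H\|_1\lesssim\tau$ and $\|\Sigma^{-1}UH\|_1\lesssim1$. Apply Lemma 2, with $v=\alpha$, to each row of $(I-M)R$ and of $\Sigma^{-1}UR$. At lengths up to $k$ it gives

$$\sum_x\|(I-M)H_x\|_1\lesssim\tau,\qquad \|b_1\|_1+\sum_x\|B_x\|_1\lesssim1.$$

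At lengths $s\le t$ it gives

$$\sum_{|w|=s}\|\Sigma^{-1}URA_w\alpha\|_1\lesssim\Gamma. \tag{11}$$

The map $E=SV$ takes learned states into $X$, and

$$R(A_xE-EB_x)=H_xV-M\tilde H_xV-(H-\tilde H)VB_x.$$

The same calculation applies to the initial state, so

$$\|R(\alpha-Eb_1)\|_1+\sum_x\|R(A_xE-EB_x)\|_1\lesssim\tau. \tag{12}$$

*Many steps.* For $v\in X$, define $|v|_j=\sum_{|w|=j}|\beta A_wv|$. These seminorms are nondecreasing in $j$. They satisfy $|v|_k=\|Rv\|_1$ and $\sum_x|A_xv|_{j-1}=|v|_j$, and Lemma 2 gives $|v|_{t+k}\le\Gamma|v|_k$. Set

$$e_s=\sum_{|w|=s}|A_w\alpha-EB_wb_1|_{t+k-s},\qquad m_s=\sum_{|w|=s}\|B_wb_1\|_1.$$

Equation (12) implies

$$e_0\lesssim\Gamma\tau,\qquad e_{s+1}\le e_s+O(\Gamma\tau)\,m_s. \tag{13}$$

Moreover, $\Sigma^{-1}URE=I+O(\eta/\sigma_d)$, so its inverse has norm at most two when $C_1$ is large. Applying this inverse and using Equation (11) gives

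$$m_s\lesssim\Gamma+e_s/\sigma_d. \tag{14}$$

The constants in Equations (13) and (14) do not depend on $C_1$. Since $\sigma_d>C_1t\Gamma\tau$, we can choose $C_1$ so that

$$e_{s+1}\le(1+1/t)e_s+O(\Gamma^2\tau).$$

Thus $e_t\lesssim t\Gamma^2\tau$ and $m_t\lesssim\Gamma$. Since $\beta E=\mathbf 1^\top HV$, the prediction error is at most

$$e_t+O(\eta)\,m_t\lesssim t\Gamma^2\Lambda^k\eta,$$

which proves Equation (5).

With unlimited computation, use $\|\cdot\|_\square$ in place of $\|\cdot\|_{\rm sos}$, and replace Lemma 5 by exhaustive search. Equation (6) then follows from Hoeffding's inequality and a union bound over $2^{Ln}$ choices of signs, as soon as $N\ge C\eta^{-2}n$. □

## 5 DISCUSSION

For fixed rank, small singular values do not prevent us from finding an accurate low-rank model. Longer windows reveal the relevant directions, and truncation at a gap in the spectrum keeps errors from compounding. The remaining obstacle is the computational one of finding features in a large alphabet. Its worst-case cost is $n^{k/2}$ sequences, up to subpolynomial factors and assuming the noisy $k$-XOR conjecture.

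It matters that the same operators act at every time step, since Lemma 3 rearranges blocks of a product. If the operators may vary with time, two dimensions already represent a noisy parity of all $t$ symbols.

The result has several limitations. Our constants are large and their dependence on $k$ is not optimized, so the algorithm is not a practical procedure. It needs an upper bound on the misspecification. It competes with valid stochastic processes, although its own predictions may be signed. Finally, the matching lower bound is for processes of rank $k$. For HMMs with exactly $k$ states, our low-degree lower bound and our upper bound differ by a factor of about $\sqrt n$.

## References

J. Abascal, V. Guruswami, and P. K. Kothari. Strongly refuting all semi-random Boolean CSPs. In *SODA*, 2021.

E. Abbe, E. Boix-Adserà, and T. Misiakiewicz. SGD learning on neural networks: Leap complexity and saddle-to-saddle dynamics. In *COLT*, 2023.

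M. Alekhnovich. More on average case vs approximation complexity. In *FOCS*, 2003.

B. Awerbuch and R. Kleinberg. Adaptive routing with end-to-end feedback: Distributed learning and geometric approaches. In *STOC*, 2004.

B. Barak and A. Moitra. Noisy tensor completion via the sum-of-squares hierarchy. In *COLT*, 2016.

J. Bochi. Inequalities for numerical invariants of sets of matrices. *Linear Algebra and its Applications*, 368:71–81, 2003.

U. Feige. Relations between average case complexity and approximation complexity. In *STOC*, 2002.

V. Feldman, W. Perkins, and S. Vempala. On the complexity of random satisfiability problems with planted solutions. In *STOC*, 2015.

J.-T. Hsieh, P. K. Kothari, and S. Mohanty. A simple and sharper proof of the hypergraph Moore bound. In *SODA*, 2023.

D. Hsu, S. M. Kakade, and T. Zhang. A spectral algorithm for learning hidden Markov models. *Journal of Computer and System Sciences*, 78(5):1460–1480, 2012.

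Q. Huang, S. M. Kakade, W. Kong, and G. Valiant. Recovering structured probability matrices. In *ITCS*, 2018.

A. Kulesza, N. R. Rao, and S. Singh. Low-rank spectral learning. In *AISTATS*, 2014.

A. Kulesza, N. Jiang, and S. Singh. Low-rank spectral learning with weighted loss functions. In *AISTATS*, 2015.

D. Kunisky, A. S. Wein, and A. S. Bandeira. Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio. *arXiv:1907.11636*, 2019.

A. Liu and A. Moitra. Model stealing for any low-rank language model. In *STOC*, 2025.

E. Mossel and S. Roch. Learning nonsingular phylogenies and hidden Markov models. In *STOC*, 2005.

Y. Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. *Optimization Methods and Software*, 9:141–160, 1998.

H. Radjavi and P. Rosenthal. *Simultaneous Triangularization*. Springer, 2000.

V. Sharan, S. Kakade, P. Liang, and G. Valiant. Learning overcomplete HMMs. In *NIPS*, 2017.

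V. Sharan, S. Kakade, P. Liang, and G. Valiant. Prediction with a short memory. In *STOC*, 2018.

J. B. Shearer. On a problem of Spencer. *Combinatorica*, 5:241–245, 1985.

S. M. Siddiqi, B. Boots, and G. J. Gordon. Reduced-rank hidden Markov models. In *AISTATS*, 2010.

J. A. Tropp. An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, 8:1–230, 2015.
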